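# DOMINANT STATIONARY POINTS OF CONVEX QUADRATIC PROGRAMS WITH STRICT EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex quadratic programs over a polytope with a strict complementarity constraint $x^TQx=0$, where $Q$ is nonnegative. A stationary point with multipliers $z$ and $\beta>0$ is called $\gamma$-dominant if $\beta^2QX^2Q\preceq\gamma^2Z^2$, where $X=\mathrm{diag}(x)$ and $Z=\mathrm{diag}(z)$. This inequality defines a convex cone in $(x,z)$, for which we give a self-concordant barrier with parameter $3n$. For given $\beta$ and $\gamma<1$ there is at most one $\gamma$-dominant stationary point. If it exists, it is found in $O(\sqrt nL)$ Newton steps, where $L$ is the input length, with no assumption on the path of centers. For $\gamma=1$ the problem is NP-hard. The same threshold holds for approximating dominant stationary points of the logarithmic barrier function of an indefinite quadratic program over a polytope.

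**Keywords.** Equilibrium constraints, hidden convexity, self-concordant barrier, interior point algorithm.

## 1. Introduction

Complementarity constraints forbid certain pairs of variables to be positive together. They are the basic ingredient of programs with equilibrium constraints [11], and they make even feasibility NP-hard. Benouahboun and Mansouri [2] proposed an interior point method for the problem

$$(CQPEC)\qquad \text{Minimize }\ \tfrac12x^TGx+d^Tx\quad\text{s.t.}\quad Ax=b,\quad x^TQx=0,\quad x\ge0 .$$

Here $x\in\mathbb R^n$, $A$ has full row rank, $G$ is symmetric positive semidefinite, and $Q$ is symmetric with nonnegative entries. The constraint is *strict* if, at every feasible point, $x_i>0$ holds exactly when $[Qx]_i=0$. A feasible point is *stationary*, with multipliers $(y,z,\beta)$, if

$$A^Ty+z=d+Gx+\beta Qx,\qquad z\ge0,\qquad x^Tz=0. \tag{1}$$

Write $X=\mathrm{diag}(x)$ and $Z=\mathrm{diag}(z)$. The method of [2] follows a path on which $x_iz_i=\mu$ for all $i$. Its Newton matrix is positive definite because $\beta XQZ^{-1}$ has spectral norm less than one [2, Lem. 1]. The convergence analysis needs much more: the sum of all the entries of this matrix must stay below $1/n$ along the whole path. We isolate the norm condition.

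**Definition 1.** Let $H$ be a real symmetric matrix and let $\gamma>0$. Put
$$K_\gamma=\{(x,z):\ x\ge0,\ z\ge0,\ HX^2H\preceq\gamma^2Z^2\}.$$
For $z>0$ the last condition reads $\|XHZ^{-1}\|\le\gamma$. A stationary point $x$ is *$\gamma$-dominant with multiplier $\beta>0$* if (1) has a solution with $(x,z)\in K_\gamma$, for $H=\beta Q$.

Our question is the following. *Suppose that the norm condition holds at one unknown solution, and that nothing is known about a path leading to it. Does the condition determine this solution, and can the solution be computed?*

For strict constraints over a polytope, both answers are positive up to the value one of the norm. Given $\beta$ and $\gamma<1$, there is at most one $\gamma$-dominant stationary point, and it is computed exactly in $O(n^{3.5}L)$ arithmetic operations (Theorem 5). This is the bound stated in [2], but it covers more points. The path of [2] can only reach a point that remains optimal when $x^TQx=0$ is dropped (Proposition 3), and a dominant point need not have this property. If $\beta$ is unknown, $O(L/(1-\gamma))$ runs find all the $\gamma$-dominant points (Corollary 10). Uniqueness and polynomial approximation extend to the barrier function of an indefinite quadratic program over a polytope, with no sign condition on the matrix (Theorem 11). Both problems become NP-hard at $\gamma=1$ (Theorem 13).

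Polynomial methods for systems like (1) usually restrict the matrix. Mangasarian [13] described complementarity problems that reduce to one linear program. Problems with a sufficient matrix have a convex solution set and are solved in time polynomial in $L$ and the handicap [8]; the dependence on the handicap was recently improved in [12]. A local minimizer of a quadratic program with one negative eigenvalue can be found in polynomial time, while with two negative eigenvalues finding a KKT point is CLS-complete [3, 9]. Our hypothesis concerns a single solution. It allows a linear number of negative eigenvalues and exponentially many isolated stationary points for the same $\beta$.

Our method rests on the convexity of $K_\gamma$ in the variables $(x,z)$ themselves. This follows from the theory of operator means [10], and we include a direct proof. Scaled norms are usually convexified by taking squares or logarithms of the scalings [16], which would destroy the linear equations in (1). The barrier of Theorem 4 appears to be new, and it is not one of the hyperbolic barriers of [7]. Theorem 11 uses a convex function of Fitzpatrick's type [4] and, as in [1], ellipsoid cuts generated at an auxiliary point. The Minty inequality, which [1] assumes on the whole feasible set, is available here only on a generally nonconvex part of it.

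Section 2 interprets dominance in two models, and Section 3 contains the preliminaries. Sections 4 to 6 give the algorithm, its convergence and its initialization. Section 7 treats indefinite programs and Section 8 the case $\gamma=1$. Section 9 is an example. Some proofs are deferred to the annex.

## 2. Some applications of dominance

### 2.1. On/off constraints

Suppose that the variables are grouped into units. Each unit has an idleness variable $x_0$ and outputs $x_1,\dots,x_k$, subject to $x_0(x_1+\dots+x_k)=0$. The linear constraints may couple the units arbitrarily. Then $Q$ is the adjacency matrix of a disjoint union of stars.

Let $s=d+Gx-A^Ty$ be the vector of reduced costs. Dominance splits into one condition per unit:

$$\begin{aligned}
\beta\Big(\sum_{j=1}^k x_j^2\Big)^{1/2}&\le\gamma\Big(s_0+\beta\sum_{j=1}^k x_j\Big)&&\text{if }x_0=0,\\
\sum_{j=1}^k\Big(\frac{\beta x_0}{s_j+\beta x_0}\Big)^2&\le\gamma^2&&\text{if }x_0>0 .
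\end{aligned}$$

Thus every working unit whose output is sufficiently spread may have $s_0<0$. For $k=1$ and $\gamma\le1$, on the other hand, the conditions force $s\ge0$. The gain over the convex relaxation therefore comes from variables that are complementary to several others.

### 2.2. Bilinear programming

Let $H=\begin{pmatrix}0&C\\C^T&0\end{pmatrix}$, where $C$ is any real matrix. Consider the function $\frac12x^THx+d^Tx-\mu\sum_i\log x_i$ on a polytope $\{Ax=b,\ x\ge0\}$.

The spectrum of $XHX$ is symmetric about zero. Hence the Hessian $H+\mu X^{-2}$ is positive definite on $\mathbb R^n$ if and only if $\|XHX\|<\mu$. Theorem 11 shows that at most one stationary point has such a Hessian, although the region where this happens is not convex.

## 3. Preliminaries

The data of $(CQPEC)$ are integers. The input length $L$ includes the rational parameters $\beta,\gamma,\mu$ whenever they are given. Let $\mathcal P=\{x\ge0:Ax=b\}$. By Cramer's rule, the nonzero coordinates of its vertices lie in $[2^{-L},2^L]$. Products, quotients and square roots of vectors are taken coordinatewise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean or spectral norm.

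**Assumptions.**

(a) We are given $w$ with $A^Tw>0$ and $x^0>0$ with $Ax^0=b$. The coordinates of $A^Tw$ and $x^0$ lie between $2^{-O(L)}$ and $2^{O(L)}$.

(b) The constraint $x^TQx=0$ is strict.

**Remark 1.**

(i) Assumption (a) amounts to asking that $\mathcal P$ be nonempty and bounded. Variables that vanish on all of $\mathcal P$ can be deleted without losing (b) or dominance. The vectors $w$ and $x^0$ are then found by linear programming.

(ii) In [2] it is also assumed that $\beta\le\rho$, with $\rho<1/\sqrt n$, whenever $x\in\mathcal P$ and $z\ge0$ satisfy the first equation of (1). Taken literally this contradicts (a), since adding a large multiple of $A^Tw$ to $z$ gives such a solution for every $\beta$. We read it as a bound along the path, which is how it is used there.

For a symmetric matrix $H$, let $\mathcal A$ be the affine space of the pairs $u=(x,z)$ such that
$$Ax=b,\qquad A^Ty+z=d+(G+H)x\quad\text{for some }y .$$
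The vector $y$ is an affine function of $u$. Hence

$$g(u):=x^Tz-x^THx=x^TGx+d^Tx-b^Ty \tag{2}$$

is a convex quadratic function on $\mathcal A$. Multiplying the second equation of $\mathcal A$ by $x^0$ gives

$$(x^0)^Tz=g(u)+(x^0-x)^T(Gx+d)+(x^0)^THx. \tag{3}$$

In statements about $(CQPEC)$ we always take $H=\beta Q$.

**Lemma 1.** *Let $H$ be symmetric and let $(x,z)\in K_\gamma$.*

(i) *If $(x',z')\in K_{\gamma'}$, then $HXX'H\preceq\gamma\gamma'ZZ'$.*

(ii) *$K_\gamma$ is a closed convex cone.*

(iii) *If $z>0$ and $P=\mathrm{diag}(\sqrt{x/z})$, then $\|PHP\|\le\gamma$. In all cases, $|x^THx|\le\gamma\,x^Tz$.*

*Proof.* Increasing $z$ preserves membership in $K_\gamma$, so by continuity we may suppose that $z,z'>0$.

The matrix $(XHZ^{-1})^T(X'HZ'^{-1})$ has norm at most $\gamma\gamma'$. It is similar, through a diagonal matrix, to the symmetric matrix
$$(ZZ')^{-1/2}HXX'H(ZZ')^{-1/2}.$$
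The eigenvalues of the latter are thus at most $\gamma\gamma'$, which is (i).

For $\gamma'=\gamma$, expanding the squares and using (i) gives $H(X+X')^2H\preceq\gamma^2(Z+Z')^2$. Since $K_\gamma$ is clearly a closed cone, (ii) follows.

The symmetric matrix $PHP$ has the same eigenvalues as $P^2H=Z^{-1}XH$, and hence as $XHZ^{-1}$. So $\|PHP\|\le\gamma$. Applying its quadratic form to $\sqrt{xz}$ gives the last inequality. □

**Lemma 2.** *Assume (a) and (b). Let $x^*$ be feasible, with support $B$, and let $N$ be the complement of $B$. Then $x^*$ is the only point of $\mathcal P$ that vanishes on $N$. It is a vertex of $\mathcal P$, and it is stationary for all large $\beta$.*

*Proof.* Since $Q$ is nonnegative, $Q_{BB}=0$. Every $x\in\mathcal P$ with $x_N=0$ is therefore feasible and has $[Qx]_B=0$. By (b) it has $x_B>0$. If this bounded face contained two points, a coordinate in $B$ would vanish where the line through them leaves the face. So the face is a vertex.

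The columns of $A$ indexed by $B$ are then independent, and there is $y$ such that $s=d+Gx^*-A^Ty$ vanishes on $B$. Since $[Qx^*]_N>0$, the vector $z=s+\beta Qx^*$ satisfies (1) for large $\beta$. □

We can now compare dominance with the setting of [2]. The *centers* of [2] are the stationary points, on $\{Ax=b,\ x>0\}$, of
$$f_\mu(x)=\tfrac12x^TGx+d^Tx+\frac{(x^TQx)^2}{4\mu}-\mu\sum_i\log x_i .$$
A center satisfies the first equation of (1) with $z=\mu/x$ and $\beta=x^TQx/\mu$.

**Proposition 3.** *Assume (a), (b) and $Q\ne0$. Let $x^k$ be centers with $\mu_k\to0$ and $\beta_k\le\rho<1$. Every accumulation point of $(x^k)$ is a $\rho^2$-dominant stationary point, and it minimizes the objective over all of $\mathcal P$.*

*Proof.* The nonnegative matrix $\beta_kX_kQZ_k^{-1}$ has entries summing to $\beta_k^2$. Its norm and its column sums are thus at most $\rho^2$. The bound on the column sums reads $\beta_kQx^k\le\rho^2z^k$.

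Since $g(x^k,z^k)\le n\mu_k$, the sequence $(z^k)$ is bounded by (3). Pass to a limit $(x,z,\beta)$. Then $x^Tz=x^TQx=0$ and $\beta^2QX^2Q\preceq\rho^4Z^2$.

As $Q\ne0$, some $x_j$ vanishes, and (b) gives $i$ with $Q_{ij}x_i>0$. From $\beta_k\ge Q_{ij}x_i^k/z_j^k$ we get $\beta>0$. Finally, $s=z-\beta Qx$ satisfies $s\ge0$ and $x^Ts=0$. These are the optimality conditions of the convex problem on $\mathcal P$. □

## 4. The algorithm

The algorithm minimizes $g$ over $\mathcal A\cap K_\gamma$. To do this by Newton's method we need a barrier for the cone.

Recall from [14] that a convex function is *self-concordant* if its restriction $\varphi$ to every line satisfies $|\varphi'''|\le2(\varphi'')^{3/2}$. Suppose that such a function $F$ is defined on the interior of a convex cone, tends to infinity at the boundary, and satisfies $F(\tau u)=F(u)-\nu\log\tau$. Then it is a self-concordant barrier with parameter $\nu$ [14, Sect. 2.3].

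**Theorem 4.** *For every real symmetric $H$ and every $\gamma>0$, the function*
$$F(x,z)=-\log\det\big(\gamma^2Z^2-HX^2H\big)-\sum_{i=1}^n\log x_i$$
*is a self-concordant barrier for $K_\gamma$ with parameter $3n$. Its gradient and Hessian can be computed in $O(n^3)$ operations.*

*Proof.* Put $S=\gamma^2Z^2-HX^2H$. The interior of $K_\gamma$ is given by $x>0$, $z>0$, $S\succ0$. At a boundary point either some $x_i$ vanishes or $S$ is singular, so $F$ tends to infinity there. Also $F(\tau u)=F(u)-3n\log\tau$. It remains to show that $-\log\det S$ is self-concordant.

Along a direction $(\dot x,\dot z)$ we have $S(t)=S+2tD+t^2C$, where
$$D=\gamma^2Z\dot Z-HX\dot XH,\qquad C=\gamma^2\dot Z^2-H\dot X^2H .$$
The matrix $D$ is symmetric, because diagonal matrices commute. With the $n\times2n$ matrices $U=\gamma\,(Z\ \ \dot Z)$ and $V=(XH\ \ \dot XH)$, it follows that
$$\begin{pmatrix}S&D\\D&C\end{pmatrix}=U^TU-V^TV .$$
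This matrix is negative semidefinite on $\ker U$, so it has at most $n$ positive eigenvalues. It is congruent to the block diagonal matrix with blocks $S$ and $C-DS^{-1}D$, and $S$ already has $n$ positive eigenvalues. Therefore $C\preceq DS^{-1}D$.

Set $E=S^{-1/2}DS^{-1/2}$ and $W=E^2-S^{-1/2}CS^{-1/2}$. Then $W\succeq0$ and
$$S^{-1/2}S(t)S^{-1/2}=I+2tE+t^2(E^2-W).$$
Expanding $\varphi(t)=-\log\det S(t)$ to the third order gives
$$\varphi''(0)=2\,\mathrm{tr}E^2+2\,\mathrm{tr}W,\qquad \varphi'''(0)=-4\,\mathrm{tr}E^3-12\,\mathrm{tr}(EW).$$
In particular $\varphi''(0)\ge0$. Let $p=(\mathrm{tr}E^2)^{1/2}$ and $q=(\mathrm{tr}W)^{1/2}$. We have $|\mathrm{tr}E^3|\le p^3$ and, since $W\succeq0$, $|\mathrm{tr}(EW)|\le pq^2$. Hence
$$\begin{aligned}
|\varphi'''(0)|&\le4p^3+12pq^2=2\big[(p+q)^3+(p-q)^3\big]\\
&\le2\big[(p+q)^2+(p-q)^2\big]^{3/2}=2\,\varphi''(0)^{3/2}.
\end{aligned}$$

Finally, each variable enters $S$ through one term of rank at most one. Every first or second partial derivative of $F$ is therefore obtained in $O(1)$ operations from the entries of $S^{-1}$, $HS^{-1}$ and $HS^{-1}H$. □

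**Remark 2.** The polynomial $\det S$ need not be hyperbolic with respect to the interior points of $K_\gamma$. If it were, it would be hyperbolic in the direction $(0,e)$, which lies in the same component of $\{\det S\neq0\}$. Take $n=3$, $\gamma=1$, and let $H$ be the adjacency matrix of the star with center $1$. On the line $x=(1,0,0)$, $z=(t,t+1,t-1)$ we find $\det S=t^2(t^4-4t^2-1)$, which has nonreal roots.

We use the following standard result ([14, Chap. 3], [15, Sect. 2.4]).

**(BM)** Let $\mathcal D$ be a bounded open convex subset of an affine space, with a self-concordant barrier of parameter $\nu$. Suppose that $\mathcal D$ lies between the balls of radii $r$ and $R$ about a given point, and let $0<\varepsilon'<1/2$. Started at that point, the two-phase short-step barrier method minimizes a linear function, to within $\varepsilon'$ times its range on $\mathcal D$, in $O\big(\sqrt\nu\log\frac{\nu R}{r\varepsilon'}\big)$ Newton steps.

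**ALGORITHM** (input: the data, $\beta>0$ and $0<\gamma<1$)

- **Step 0.** Take the point $u^0$ of Lemma 8 below. Set $t_0=g(u^0)+1$ and $\varepsilon=\beta(1-\gamma)2^{-2L-3}$.
- **Step 1.** Starting from $(u^0,t_0)$, use (BM) to minimize $t$ to within $\varepsilon$ on
$$\mathcal D=\{(u,t):\ u\in\mathcal A\cap\mathrm{int}K_\gamma,\ \ g(u)<t<t_0+1\},$$
with the barrier $F(u)-\log(t-g(u))-\log(t_0+1-t)$. Let $u=(x,z)$ be the result.
- **Step 2.** Let $J=\{i:x_i\le2^{-L-2}\}$. If the system $A\bar x=b$, $\bar x_J=0$ has a unique solution, and this solution is feasible for $(CQPEC)$, return it. Otherwise report that there is no $\gamma$-dominant stationary point with multiplier $\beta$.

## 5. Convergence

**Theorem 5.** *Assume (a) and (b), and let $\beta>0$ and $0<\gamma<1$ be rational.*

(i) *There is at most one $\gamma$-dominant stationary point with multiplier $\beta$.*

(ii) *If this point exists, the algorithm returns it. Any point that the algorithm returns is stationary.*

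(iii) *The algorithm takes $O(\sqrt nL)$ Newton steps and $O(n^{3.5}L)$ arithmetic operations.*

The proof uses two lemmas, which are proved in the annex. The first says that, on the cone, the nonconvex gap $x^Tz$ is equivalent to the convex function $g$.

**Lemma 6.** *Let $H$ be symmetric, $\gamma<1$, and $u=(x,z)\in\mathcal A\cap K_\gamma$.*

(i) *We have $(1-\gamma)x^Tz\le g(u)\le(1+\gamma)x^Tz$. Moreover, $g(u)=0$ if and only if $x^Tz=x^THx=0$.*

(ii) *If $u^*=(x^*,z^*)\in\mathcal A\cap K_\gamma$ and $g(u^*)=0$, then $x^Tz^*\le 2g(u)/(1-\gamma)$.*

The second says that a small value of $g$ reveals the support of the solution.

**Lemma 7.** *Under the assumptions of Theorem 5, let $x^*$ be $\gamma$-dominant with multiplier $\beta$. If $(x,z)\in\mathcal A\cap K_\gamma$ and $g(x,z)\le\varepsilon$, then $x_i\le2^{-L-2}$ holds exactly when $x_i^*=0$.*

*Proof of Theorem 5.* Two $\gamma$-dominant points with multiplier $\beta$ both give $g=0$. By Lemma 7, applied to each of them with the same pair $(x,z)$, they have the same support. By Lemma 2 they coincide. This proves (i).

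Suppose that such a point exists. By Lemma 6, the minimum of $g$ on $\mathcal A\cap K_\gamma$ is zero. The open segment from a minimizer to $u^0$ lies in $\mathrm{int}K_\gamma$, so the infimum of $t$ on $\mathcal D$ is zero. Step 1 therefore ends with $g(u)\le\varepsilon$. By Lemmas 7 and 2, Step 2 returns the dominant point. Any returned point is feasible, hence stationary by Lemma 2. This proves (ii).

Since $g$ is convex and quadratic on $\mathcal A$, each of the two added logarithms is a barrier with parameter one. By Theorem 4, the barrier of Step 1 has parameter $3n+2$. Lemma 8 shows that $R/r$ and the range of $t$ are at most $2^{O(L)}$. Also $\varepsilon\ge2^{-O(L)}$. So (BM) gives $O(\sqrt nL)$ steps, each of cost $O(n^3)$. □

**Remark 3.** As in [2], we have counted arithmetic operations. The proof of Theorem 11 contains an exact separation routine for $K_\gamma$. With it, the ellipsoid method [6] can replace (BM) in Step 1, so the problem is also polynomial in the bit model.

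## 6. Initialization and choice of the multiplier

**Lemma 8.** *Assume (a), let $H$ be a rational symmetric matrix with entries of length $O(L)$, and let $0<\gamma<1$. One can compute $u^0\in\mathcal A$, of norm at most $2^{O(L)}$, such that a ball of radius $2^{-O(L)}$ about $u^0$ lies in $\mathrm{int}K_\gamma$. The set $\mathcal D$ lies between two balls of $\mathcal A\times\mathbb R$ about $(u^0,t_0)$, with radii $2^{-O(L)}$ and $2^{O(L)}$.*

*Proof.* Take $u^0=(x^0,z^0)$, where
$$z^0=d+(G+H)x^0+\theta A^Tw .$$
Choose $\theta=2^{O(L)}$ so that every coordinate of $z^0$ is at least $2+2\gamma^{-1}\|H\|(1+\|x^0\|)$. Within distance $\frac12\min\{1,x_1^0,\dots,x_n^0\}$ of $u^0$ we then have $x>0$, $z>0$ and $\|XHZ^{-1}\|\le\gamma/2$. The gradient of $g$ is at most $2^{O(L)}$ there, which gives the inner ball of $\mathcal D$.

On $\mathcal D$ we have $x\in\mathcal P$ and $0\le g(u)<t<t_0+1\le2^{O(L)}$. Since $z\ge0$, identity (3) gives $\|z\|\le2^{O(L)}$. □

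The multiplier need not be known in advance. The next lemma, proved in the annex, confines it to a range of polynomial length.

**Lemma 9.** *Assume (a) and (b), let $0<\gamma<1$ be rational, and put $\eta=(1-\gamma)/3$. A stationary point that is $\gamma$-dominant with some real multiplier is $(\gamma+\eta)$-dominant with a multiplier in $[2^{-cL},2^{cL}]$, where $c$ is an absolute integer constant.*

**Corollary 10.** *Under the same assumptions, $O(\sqrt nL^2/(1-\gamma))$ Newton steps produce a list of $O(L/(1-\gamma))$ stationary points that contains every $\gamma$-dominant stationary point, whatever its multiplier.*

*Proof.* Let $x$ be $\gamma$-dominant, and take the multipliers $\beta,z$ given by Lemma 9. For $\beta\le\bar\beta\le(1+\eta)\beta$, the vector $\bar z=z+(\bar\beta-\beta)Qx$ satisfies (1) with $\bar\beta$, and $\bar z\ge z$. Since $(1+\eta)(\gamma+\eta)\le\gamma+2\eta<1$, the point $x$ is $(\gamma+2\eta)$-dominant with multiplier $\bar\beta$.

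It therefore suffices to run the algorithm with $\gamma+2\eta$ for all the multipliers $2^i(1+j/k)$, where $k=\lceil1/\eta\rceil$, $|i|\le cL$ and $0\le j<k$. □

## 7. Centers of indefinite quadratic programs

In this section $H$ is any rational symmetric matrix, given as part of the input. A *$\mu$-center* is a stationary point on $\{Ax=b,\ x>0\}$ of
$$\tfrac12x^T(G+H)x+d^Tx-\mu\sum_i\log x_i .$$
Equivalently, $(x,\mu/x)\in\mathcal A$. We call it $\gamma$-dominant if this pair lies in $K_\gamma$, that is, if $\|XHX\|\le\gamma\mu$. A center of [2] with multiplier $\beta$ is a $\mu$-center for $H=\beta Q$.

**Theorem 11.** *Assume (a), and let $\mu>0$ and $0<\gamma<1$ be rational. There is at most one $\gamma$-dominant $\mu$-center $x^*$. If it exists, then for every integer $\ell\ge1$ a point $x\in\mathcal P$ with $\max_i|x_i/x_i^*-1|\le2^{-\ell}$ can be computed in time polynomial in $L$ and $\ell$.*

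Dividing $G$, $H$ and $d$ by $\mu$, we may suppose that $\mu=1$. Define
$$\begin{aligned}
\delta(u)&=\|\sqrt{xz}-e\|,\\
\Omega&=\{(x',z')\in K_\gamma:\ x'z'=e\},\\
\Gamma(u,u')&=(x-x')^T(z-z')-(x-x')^TH(x-x').
\end{aligned}$$
The points of $\Omega$ are not required to lie in $\mathcal A$. For fixed $u'$, the function $\Gamma(\cdot,u')$ differs from $g$ by an affine function. Hence
$$\Psi(u)=\sup_{u'\in\Omega}\Gamma(u,u')$$
is convex on $\mathcal A$. The next lemma, proved in the annex, shows that $\Psi$ is equivalent to the squared proximity measure $\delta^2$.

**Lemma 12.** *Let $u=(x,z)\in K_\gamma$ with $x,z>0$.*

(i) *For $p=\sqrt{x/z}$, the pair $u'=(p,1/p)$ lies in $\Omega$, and $\Gamma(u,u')\ge(1-\gamma)\delta(u)^2$.*

(ii) *For every $u'\in\Omega$, we have $\Gamma(u,u')\le\delta(u)^2/(1-\gamma)$.*

(iii) *If $u\in\mathcal A$ and $u'\in\Omega\cap\mathcal A$, then $\big\|\frac{x-x'}{x+x'}\big\|\le2\delta(u)/(1-\gamma)$.*

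*Proof of Theorem 11.* Uniqueness is Lemma 12(iii) with $\delta(u)=0$.

Put $\alpha=(1-\gamma)2^{-\ell}/6$. It is enough to find a positive $u\in\mathcal A\cap K_\gamma$ with $\delta(u)\le\alpha$. Indeed, (iii) then gives $|x_i-x_i^*|/(x_i+x_i^*)\le2^{-\ell}/3$, which implies the required accuracy.

Let $u^*=(x^*,1/x^*)$ and $\kappa=(1-\gamma)\alpha^2/10$. By Lemma 6, $g(u^*)\le2n$, so (3) gives $\|u^*\|\le2^{O(L)}$. Let $\mathcal B$ be the ball of $\mathcal A$ about $u^0$ provided by Lemma 8. By Lemma 12(ii), we have $\Psi(u^*)\le0$ and $\Psi\le2^{O(L)}$ on $\mathcal B$. For a suitable $\lambda=\kappa2^{-O(L)}$, convexity shows that the ball
$$\mathcal C=(1-\lambda)u^*+\lambda\mathcal B$$
lies in $\mathrm{int}K_\gamma$ and satisfies $\Psi\le\kappa$.

We run the ellipsoid method in $\mathcal A$, from a ball of radius $2^{O(L)}$ that contains $\mathcal C$. At a rational query point $u$, we apply the first of the following cases that occurs.

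1. *A coordinate of $u$ is not positive.* This coordinate separates $u$ from $\mathcal C$.

2. *The number $\sigma=\|XHZ^{-1}\|$ exceeds $\gamma$.* Find a rational $\gamma'$ with $\sigma\le\gamma'<\sigma^2/\gamma$, by bisection with exact semidefiniteness tests. This takes polynomial time, because $\sigma^2-\gamma^2$ is a nonzero eigenvalue of a rational matrix and so is at most exponentially small. Gaussian elimination then gives a rational $h$ with $\|XHh\|^2>\gamma\gamma'\|Zh\|^2$. Since $u\in K_{\gamma'}$, Lemma 1(i) shows that every $(x',z')\in K_\gamma$ satisfies
$$h^THXX'Hh\le\gamma\gamma'\,h^TZZ'h .$$
This inequality is linear in $(x',z')$, and $u$ violates it.

3. *We have $\|xz-e\|\le\alpha$.* Then $\delta(u)\le\alpha$, and we stop.

4. *We have $\|xz-e\|>\alpha$.* Then $\delta(u)>\alpha/3$, because $\|xz-e\|\le3\delta(u)$ whenever $\delta(u)\le1$. The pair $u'=(p,1/p)$ of Lemma 12(i) thus has $\Gamma(u,u')>10\kappa/9$. Round $p$ down, keeping polynomially many digits, so that $\Gamma(u,u')>\kappa$ still holds. Decreasing $p$ does not increase $\|PHP\|$, so $u'$ stays in $\Omega$. The convex quadratic $\Gamma(\cdot,u')$ is at most $\kappa$ on $\mathcal C$, so its gradient at $u$ separates $u$ from $\mathcal C$.

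If case 3 never occurred, the central-cut method would produce, in polynomial time, an ellipsoid that contains $\mathcal C$ and has smaller volume than $\mathcal C$ [6, Thm. 3.2.1]. So case 3 occurs within polynomial time. □

## 8. Sharpness of the threshold

**Theorem 13.** *For instances satisfying (a) and (b), with $G=0$, $d=0$ and $H=Q$, it is NP-hard to decide whether there exists*

(i) *a $1$-dominant stationary point, either with a prescribed multiplier $\beta>0$ or with an arbitrary one;*

(ii) *a $1$-dominant $\mu$-center for $\mu=3/16$.*

*Unless P = NP, such points cannot be approximated to relative error $1/4$ in polynomial time, even under the promise that they exist.*

*Proof.* We reduce from PARTITION [5]: given positive integers $a_1,\dots,a_k$, is there $\sigma\in\{-1,1\}^k$ with $a^T\sigma=0$? Take $x=(p,q)\in\mathbb R^{2k}$ and
$$p+q=e,\qquad a^T(p-q)=0,\qquad Q=\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$
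Assumption (a) holds with $w=(e,0)$ and $x^0=e/2$. The feasible points are the 0–1 vectors that encode partitions, and they satisfy (b).

(i) Let $x$ be feasible and $\beta>0$. Then $y=0$ and $z=\beta Qx$ solve (1), and $\beta^2QX^2Q=Z^2$. So every feasible point is $1$-dominant with every multiplier.

(ii) Let $x$ be a $1$-dominant $\mu$-center. Dominance means that $p_iq_i\le3/16$, so $p_i\ne q_i$ for all $i$. The vector $\mu/x-Qx$ is orthogonal to $x-e/2\in\ker A$. This reads
$$\sum_i(p_i-q_i)^2\Big(1-\frac{\mu}{p_iq_i}\Big)=0 .$$
No term is positive, so $p_iq_i=3/16$ for all $i$. Hence $p_i\in\{1/4,3/4\}$, and $\sigma=2(p-q)$ is a partition. Conversely, a partition defines such a point $x$. It satisfies $Qx=\mu/x$, so it is a $1$-dominant $\mu$-center.

In both cases, an approximation with relative error $1/4$ shows which $p_i$ exceed $1/2$. Running an approximation algorithm for its allotted time and checking the resulting signs would therefore decide PARTITION. □

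## 9. Numerical example

Take $r$ on/off units with four outputs each, so that $n=5r$:

$$\begin{cases}\text{Minimize }\ \sum_{i=1}^r\big(2x_{i0}^2-c_ix_{i0}\big)\\ x_{i0}+x_{ij}=1\qquad(1\le i\le r,\ 1\le j\le4),\\ x^TQx=2\sum_{i,j}x_{i0}x_{ij}=0,\qquad x\ge0,\end{cases}$$

with $c_i\in\{1,3,28\}$. Assumptions (a) and (b) hold, and the feasible points are given by $x_{i0}\in\{0,1\}$.

Let $\beta=3$. If $x_{i0}=0$, system (1) is solved on unit $i$ by $z_{i0}=12-c_i$ and $z_{ij}=0$. If $x_{i0}=1$, it is solved by $z_{i0}=0$ and $z_{ij}=2+c_i/4$. So all the $2^r$ feasible points are stationary with the same $\beta$. Moreover, $G+\beta Q$ is negative definite on $\ker A$, which has dimension $r$.

Table 1 describes a stationary point whose norm is at most $2/3$ on every unit.

TABLE 1.

| $c_i$ | dominant $x_{i0}$ | nonzero multipliers | norm on the unit | $x_{i0}$ in the relaxation | optimal $x_{i0}$ |
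|---|---|---|---|---|---|
| 1 | 0 | $z_{i0}=11$ | $6/11$ | $1/4$ | 0 |
| 3 | 0 | $z_{i0}=9$ | $2/3$ | $3/4$ | 1 |
| 28 | 1 | $z_{ij}=9$ | $2/3$ | 1 | 1 |

By Theorem 5, the algorithm with $\gamma=2/3$ returns this point. As soon as some $c_i$ is $1$ or $3$, the unique solution of the convex relaxation is infeasible. By Proposition 3, no path of centers then satisfies the bound of [2].

The dominant point is the best feasible point when all $c_i=1$, and the worst when all $c_i=3$. Thus dominance gives feasibility and stationarity, but does not certify optimality.

## 10. Conclusion

The norm condition that makes the Newton matrix of [2] positive definite defines a convex cone of primal-dual pairs. On this cone the complementarity gap and the proximity to the path are both equivalent to convex functions. For strict constraints over a polytope and a given multiplier, it is therefore enough that the condition hold at one solution, with a given constant $\gamma<1$. The value one cannot be included unless P = NP. When the multiplier is unknown our bound is linear in $1/(1-\gamma)$, and we do not know whether this dependence can be made logarithmic.

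## Annex

*Proof of Lemma 6.* Part (i) follows from (2) and Lemma 1(iii). For (ii), the midpoint $\bar u$ of $u$ and $u^*$ lies in $\mathcal A\cap K_\gamma$ by Lemma 1(ii). By (i) and the convexity of $g$,
$$\frac{1-\gamma}{4}(x+x^*)^T(z+z^*)\le g(\bar u)\le\frac12g(u).$$
All the vectors are nonnegative, so the left side is at least $(1-\gamma)x^Tz^*/4$. □

*Proof of Lemma 7.* Let $z^*$ be a multiplier with $(x^*,z^*)\in K_\gamma$, and let $B,N$ be as in Lemma 2. For $j\in N$, assumption (b) gives $i\in B$ with $Q_{ij}\ge1$. The $j$-th diagonal entry of the dominance inequality gives
$$z_j^*\ge\beta Q_{ij}x_i^*/\gamma\ge\beta2^{-L}.$$
By Lemma 6(ii),
$$\sum_{j\in N}x_j\le\frac{2^L}{\beta}\cdot\frac{2\varepsilon}{1-\gamma}=2^{-L-2}.$$

Now write $x$ as a convex combination of vertices of $\mathcal P$. By Lemma 2, every vertex $v\ne x^*$ has $\sum_{j\in N}v_j\ge2^{-L}$. So $x^*$ has weight at least $3/4$, and $x_i\ge\frac34\,2^{-L}>2^{-L-2}$ for $i\in B$. □

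*Proof of Lemma 9.* Let $x^*$ be the point, with multipliers $z,\beta$, and let $B,N$ be as in Lemma 2. If $N$ is empty, then $Q=0$ and $\beta$ plays no role. Suppose that $N$ is not empty.

System (1) says that $(t,\zeta)=(1/\beta,z/\beta)$ belongs to the polyhedron
$$\Pi=\{(t,\zeta)\ge0:\ \zeta_B=0,\ \ \zeta-Qx^*-t(Gx^*+d)\in\mathrm{range}\,A^T\}.$$
Conversely, every point of $\Pi$ with $t>0$ gives multipliers.

The columns of $X^*Q$ indexed by $B$ vanish. By (b), the others form a matrix $C$ with no zero column. So $\gamma$-dominance means that $\zeta_N>0$ and
$$\sigma(\zeta):=\|C\,\mathrm{diag}(\zeta_N)^{-1}\|\le\gamma .$$
The function $\sigma$ is nonincreasing in each coordinate and homogeneous of degree $-1$.

The coordinates of the vertex $x^*$ have a common denominator at most $2^L$. By Cramer's rule, the nonzero coordinates of the vertices of $\Pi$, and of its suitably scaled extreme rays, lie between $2^{-O(L)}$ and $2^{O(L)}$. Write
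$$(t,\zeta)=v+\sum_k\lambda_kr_k,\qquad\lambda_k\ge0,$$
where $v$ is a convex combination of vertices and there are at most $n+1$ extreme rays $r_k$.

Replace each $\lambda_k$ by $\min\{\lambda_k,\Lambda\}$, where $\Lambda\ge1$. The new point $(t',\zeta')\in\Pi$ has $t'\le2^{O(L)}\Lambda$. For each $j$, either $\zeta_j'=\zeta_j$ or $\zeta_j'\ge2^{-O(L)}\Lambda$. Splitting the columns of $C$ accordingly, we get
$$\sigma(\zeta')\le\gamma+2^{O(L)}/\Lambda\le\gamma+\eta/2$$
for a suitable $\Lambda=2^{O(L)}$.

Since $t>0$, some vertex or extreme ray has a positive first coordinate. Hence $\Pi$ contains a point $(t'',\zeta'')$ with $2^{-O(L)}\le t''\le2^{O(L)}$. Consider
$$(1-\eta/2)(t',\zeta')+(\eta/2)(t'',\zeta'')\in\Pi .$$
Its first coordinate lies between $2^{-O(L)}$ and $2^{O(L)}$. Its value of $\sigma$ is at most $(\gamma+\eta/2)/(1-\eta/2)\le\gamma+\eta$. □

*Proof of Lemma 12.* Put $v=\sqrt{xz}$.

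(i) Lemma 1(iii) gives $\|PHP\|\le\gamma$, so $u'\in\Omega$. We have $x-p=P(v-e)$ and $z-1/p=P^{-1}(v-e)$. Therefore
$$\Gamma(u,u')=(v-e)^T(I-PHP)(v-e)\ge(1-\gamma)\delta(u)^2 .$$

(ii) Put $\xi=(x-x')/(x+x')$ and $s=(x+x')(z+z')$. By the Cauchy–Schwarz inequality, $s_i\ge(v_i+1)^2$. Since $u+u'\in K_\gamma$, Lemma 1(iii) applied to this pair gives
$$|(x-x')^TH(x-x')|\le\gamma\sum_i\frac{z_i+z_i'}{x_i+x_i'}(x_i-x_i')^2=\gamma\sum_is_i\xi_i^2 .$$
Next, multiply the identity
$$(x_i-x_i')(z_i+z_i')+(x_i+x_i')(z_i-z_i')=2(v_i^2-1)$$
by $\xi_i$. This gives $(x_i-x_i')(z_i-z_i')=2\xi_i(v_i^2-1)-s_i\xi_i^2$. With $\omega=(v+e)\xi$, we obtain

$$\Gamma(u,u')\le2\omega^T(v-e)-(1-\gamma)\sum_is_i\xi_i^2\le2\delta(u)\|\omega\|-(1-\gamma)\|\omega\|^2. \tag{4}$$

The right side is at most $\delta(u)^2/(1-\gamma)$.

(iii) For $u,u'\in\mathcal A$ we have $\Gamma(u,u')=(x-x')^TG(x-x')\ge0$. Then (4) gives $\|\xi\|\le\|\omega\|\le2\delta(u)/(1-\gamma)$. □
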